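# Rounds and Linear Pieces in the Exact Projection onto the Perfect Phylogeny Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Ray, Safavi and Bento project mutation frequencies onto the perfect phylogeny model of a $q$-node tree by following a path with $O(q)$ linear pieces, one piece per iteration. We determine how far the number of iterations can be reduced, and how far the bound on pieces extends.

First, consider exact algorithms on real inputs that work in $R$ rounds. Each round tests the signs of polynomials whose degrees sum to at most $w$, and all other computation is free. Let $\beta=(q/\log_2 q)^{1/R}$. Once $\beta$ exceeds a constant, the worst tree requires $w=q^{\Theta(\beta)}$, with or without randomization. For polynomial $w$, $O(\log q)$ rounds suffice on every tree, and $\Omega(\log q)$ are necessary on almost every labeled tree.

Second, when the data move along the segment between two samples, the path sweeps out a surface. Its worst-case number of linear pieces is $q^{(1/2+o(1))\log_2 q}$.

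## 1 Introduction

In the perfect phylogeny model (PPM), each mutation arises once and is never lost. A population's history is then a tree $T$ with root $r$ and a set $\mathcal V$ of $q$ nodes, one per mutant. Let $U_{ij}=1$ if $i=j$ or $i$ is an ancestor of $j$, and $U_{ij}=0$ otherwise. Mutant fractions $M$ produce mutation frequencies $F=UM$. A tree is scored against measured frequencies $\hat F\in\mathbb R^q$ by

$$\mathcal C(T)=\min\{\|\hat F-F\|_2 : F=UM,\ M\ge0,\ \mathbf 1^\top M=1\}.\tag{1}$$

We write $M^*,F^*$ for the minimizers. Different samples give independent problems, so we treat one at a time. Logarithms are in base 2.

Jia et al. [1] solve (1) exactly in $O(q^2)$ steps. Let $\bar i$ be the parent of $i$, and put $N=U^\top\hat F$ and $Z_{\bar r}=0$. They follow the minimizer $Z^*(t)$ of

$$\min_Z\ \tfrac12\sum_{i}(Z_i-Z_{\bar i})^2\quad\text{subject to } Z_i\le t-N_i\ \text{ for all } i\tag{2}$$

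as $t$ decreases. Their key structural fact is that this path has $O(q)$ linear pieces. Each iteration solves a linear system and then makes a batch of comparisons to find the next piece.

This raises two questions. How many successive batches of comparisons does an exact projection need? Two suffice on a star, where (1) is a simplex projection. One suffices on a path, where (1) is isotonic regression and is settled by comparing interval averages. And does the solution stay simple when the data vary along with $t$?

**Contributions:** (i) We find the worst-case trade-off between rounds and tests per round for exact projection on real inputs, up to a constant factor in the exponent. (ii) We show that, with polynomially many tests, almost all of the $q^{q-2}$ trees enumerated in [1] need $\Theta(\log q)$ rounds. (iii) We show that one extra parameter raises the worst-case number of pieces from $O(q)$ to $q^{(1/2+o(1))\log q}$. None of these results uses a complexity assumption.

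## 2 Related work

Finding a PPM tree that fits given frequencies is NP-hard [2], so practical methods score many trees. Since [1], faster scoring methods have been given for the $\ell_1$ loss [3] and for convex losses including the squared loss [4]. These works concern sequential time. We know of no earlier lower bound on the rounds needed for (1).

Our model extends Valiant's parallel comparison model [5] and the parallel algebraic decision trees studied by Sen [6]. Sen's lower bounds count regions of the input space. That gives only a constant here, because the projection has at most $2^q$ linear regions. Arguments based on low-dimensional faces appear in [7, 8] for sequential decision trees. Removing one round at a time by a random restriction is familiar from circuit complexity [9]. Safran [10] recently proved superlinear width bounds for ReLU networks of small depth that compute the maximum exactly. Our algorithm is a form of tree contraction [11], using clusters with two boundary nodes as in [12].

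General Lasso paths can be exponentially long [13]. Monotone parametric minimum cut has linearly many solutions with one parameter and can have exponentially many with two [14]. Quasi-polynomial growth is known for parametric shortest paths [15, 16]. Our two-parameter example borrows the idea of multiplying oscillations by composition [17]. All responses in the PPM are monotone, so we obtain oscillations by comparing nearly identical subtrees. The matching upper bound uses heavy paths [18] and classical properties of M-matrices [19].

## 3 Main results

This section gives the results and the constructions behind them. The proofs are in the Appendix.

**Definition 3.1.** Fix $T$. In each round, an *$R$-round algorithm of width $w$* chooses real polynomials in $\hat F$ whose degrees sum to at most $w$, and learns their signs. The choice may depend arbitrarily on $T$ and on earlier answers. After $R$ rounds it outputs a rational function, whose value at the input must be $\mathcal C(T)^2$. A randomized algorithm must be correct with probability at least $2/3$ on each input.

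The support of $M^*$ determines such a formula, so lower bounds also apply to finding the support. The algorithm of [1] has $O(q)$ rounds and width $O(q^2)$. A ReLU network that computes $M^*$ exactly with $R$ hidden layers of $w$ units gives an $R$-round algorithm of width $w$.

**Theorem 3.2 (Rounds versus width).** Let $q\ge2$, $R\ge1$ and $\beta=(q/\log q)^{1/R}$.

(a) Every $q$-node tree has a deterministic $R$-round algorithm of width at most $q^{39\beta}$. It uses only affine tests, and also finds $M^*$ and $F^*$.

(b) If $\beta\ge17$, there is a $q$-node binary tree on which every randomized $R$-round algorithm has width at least $q^{\beta/136-3}$, even for inputs in $[0,1]^q$.

**Theorem 3.3 (Almost all trees).** The following holds for all but an $o(1)$ fraction of the labeled trees on $\{1,\dots,q\}$ rooted at 1. For every $R\le\frac13\log q$, every randomized $R$-round algorithm for inputs in $[0,1]^q$ has width at least $q^{\,q^{1/(3R)}/10-3}$.

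Thus $\lceil\log q\rceil$ rounds of polynomial width always suffice, and on almost every tree polynomial width requires $\Omega(\log q)$ rounds.

Now take two samples $\hat F^0,\hat F^1$, and let $Z^*(t,s)$ solve (2) for the data $(1-s)\hat F^0+s\hat F^1$. A *piece* is an affine map that agrees with $Z^*$ on a nonempty open subset of $\mathbb R\times[0,1]$.

**Theorem 3.4 (Two parameters).**

(a) For every tree with $q\ge2$ nodes and any two samples, $Z^*(t,s)$ has at most $q^{\frac12\log q+6}$ pieces.

(b) For all large $q$, there are a $q$-node tree and two samples in $[0,1]^q$ that give at least $q^{\frac12\log q-O(\log\log q)}$ pieces. There are also a $q$-node tree and three samples in $[0,1]^q$ whose convex combinations give this many supports of $M^*$.

### 3.1 Useful observations

Let $\partial i$ be the set of children of $i$, and put $S_{\bar r}=t$. We use the dual formulation of [1] in the form

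$$F_i=\hat F_i+S_i-S_{\bar i},\qquad M_i=F_i-\sum_{j\in\partial i}F_j,\qquad S_i\ge0,\quad M_i\ge0,\quad S_iM_i=0.\tag{3}$$

**Lemma 3.5.** For each $t$, system (3) has a unique solution, and $S=t\mathbf 1-N-Z^*(t)$. Some $t$ gives $F_r=1$, and any such $t$ gives $(M,F)=(M^*,F^*)$.

A solution extends to an added subtree with data $\hat F=0$: put $F=M=0$ there and copy $S$ from the parent. We can therefore pad a tree, or ignore unwanted subtrees.

Let $L$ be the graph Laplacian of $T$. Let $g=U^{-1}\hat F$, with $\hat F_r$ replaced by 1. After imposing $F_r=1$ and eliminating $t$, system (3) becomes

$$M_i=g_i+(LS)_i,\qquad S_i\ge0,\quad M_i\ge0,\quad S_iM_i=0.\tag{4}$$

### 3.2 The algorithm

The *boundary* of $P\subseteq\mathcal V$ consists of the nodes outside $P$ that have a neighbor in $P$. Call $P$ a *cluster* if its boundary has at most two nodes. Suppose $S$ takes arbitrary real values on the boundary and satisfies (4) on $P$. We then call $\{i\in P:S_i>0\}$ a *pattern*. Let $\Lambda(P)$ be the set of patterns for the given data.

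**Lemma 3.6 (Few patterns).** A cluster $P\ne\mathcal V$ has at most $q^2$ patterns.

**Lemma 3.7 (Testing).** For a cluster $P$ and $A\subseteq P$, one round of at most $q^4$ affine tests decides whether $A\in\Lambda(P)$.

**Lemma 3.8 (Splitting).** Let $x\ge1$. A cluster with at most $\beta x$ nodes can be partitioned into a set $X$ of at most $2\beta+4$ nodes and at most $6\beta+8$ clusters with at most $x$ nodes each.

**Algorithm 1** (input: $T$, $R$, $\hat F$; output: $M^*$, $F^*$)

1. Make $\mathcal V$ the cluster of stage $R$. Split repeatedly by Lemma 3.8, so that clusters of stage $l$ have at most $\beta^l\log q$ nodes.
2. In round 1, test every subset of every cluster of stage 1.
3. In round $l=2,\dots,R$, consider each cluster $X\cup P_1\cup\dots\cup P_k$ of stage $l$. Test every set $A_0\cup A_1\cup\dots\cup A_k$ with $A_0\subseteq X$ and $A_j\in\Lambda(P_j)$.
4. Take $A\in\Lambda(\mathcal V)$. Solve (4) with $M=0$ on $A$ and $S=0$ off $A$. Return $M$ and $UM$.

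### 3.3 Forcing many rounds

A *spine* is a downward path from the root. We rename its nodes $0,1,\dots,n+1$. A *tooth* at $i\in\{1,\dots,n\}$ is a set $H$ of nodes off the spine such that $H\cup\{i\}$ is connected.

**Lemma 3.9 (Teeth).** Let $H$ be a tooth of size $m\ge1$ at $i$, and let $\eta>0$. There are data in $[0,1]$ on $H$ and a continuous piecewise linear function $\varphi$ such that:

- $\varphi$ vanishes on $(-\infty,0]$ and has $m$ breakpoints, all in $[0,\eta]$, the first being 0;
- its $m+1$ slopes are distinct and lie in $[0,m]$;
- when $S_i=\frac14-u$, system (3) on $H$ has a solution with $\sum_{j\in H\cap\partial i}F_j=\varphi(u)$.

We arrange teeth like the marks on a ruler. Given positive integers $b_1,\dots,b_R$, let $W_0$ be the empty word and $W_l=W_{l-1}(l\,W_{l-1})^{b_l}$. A *comb* assigns *levels* to some of the nodes $1,\dots,n$ so that, read downward, they spell the letter $R+1$ followed by $W_R$. Each node of level $l$ must have a tooth of size $m_l\ge1$. The other nodes among $1,\dots,n$ have level 0.

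For $1\le l\le R$, each node of level above $l$ is followed by exactly $b_l$ nodes of level $l$ before the next node of level above $l$, or the end. Hence $\prod_{j=l}^R(b_j+1)$ nodes have level at least $l$.

**Proposition 3.10.** Suppose $T$ has a comb with $(m_l+1)^{b_l}\ge K$ for $1\le l\le R$, where $K$ is a positive integer. Then every randomized $R$-round algorithm for inputs in $[0,1]^q$ has width at least $K/(6q^2)$.

In round $l$, the adversary picks linear segments for the teeth of level $l$ and keeps all higher teeth exactly at a breakpoint. Each higher tooth then places the data on one of at least $K$ hyperplanes. A narrow round cannot test enough of them, so it misses the breakpoint.

### 3.4 Forcing many pieces

We define twin trees $\Gamma_l^\pm$, each with a distinguished leaf called its *socket*. The tree $\Gamma_0^\pm$ is a single node $v$, marked $e_v=\pm1$. The tree $\Gamma_l^\pm$ has a new top node, marked 0, with two subtrees:

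- a copy of $\Gamma_{l-1}^+$, whose socket becomes the socket of $\Gamma_l^\pm$;
- a copy of $\Gamma_{l-1}^-$, to whose socket we attach $2^l+1$ leaves carrying *thresholds* $\theta^\pm_{l,j}$.

For $l\ge1$, the twins differ only in these last thresholds. For $\sigma\in[-1,1]$, impose

$$u_{\bar v}=u_v+J_v+e_v\sigma,\qquad J_v=\sum_{j\in\partial v}J_j\tag{5}$$

at marked nodes, and $J_j=(u_{\bar j}-\theta_j)_+$ at threshold leaves. The top node has a virtual parent. Appendix D shows that (5) has exactly one solution with $u=0$ at the socket. Let $c_l^\pm(\sigma)$ be its value at the virtual parent.

**Lemma 3.11.** The thresholds can be chosen so that $c_l^+-c_l^-$ changes sign at least $2^{l(l+1)/2}$ times on $[-1,1]$.

System (5) is a rescaled case of (3). One of the twins must therefore have many pieces.

## 4 Conclusions and future work

At polynomial width, the $O(q)$ iterations of [1] can be reduced to $O(\log q)$ rounds, and on almost all trees no further. The linear bound on pieces becomes quasi-polynomial as soon as the data move along a line.

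The lower bounds on rounds use exact answers and real inputs. They do not apply to projection at fixed accuracy, and they do not settle the question in [1] about linear sequential time. Algorithm 1 is not meant to be practical. It would be useful to know whether $O(\log q)$ rounds are possible with nearly linear total work.

# Appendix

We use one standard fact repeatedly. A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. If the matrix is irreducible, all entries of the inverse are positive.

## A Proof of the observation in Section 3.1

*Proof of Lemma 3.5.* Put $S=t\mathbf 1-N-Z$. Then $F_i=Z_{\bar i}-Z_i$, and $M$ is minus the gradient of the objective in (2). So (3) is the KKT system of that strictly convex problem.

The second equation in (3) says $F=UM$, so $F_r=\mathbf 1^\top M$. Summing the first equation along paths from the root turns it into the equivalent equation $U^\top(\hat F-F)=t\mathbf 1-S$. With $F_r=1$, these are the KKT conditions of (1). ∎

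## B Proofs for the algorithm in Section 3.2

*Proof of Lemma 3.6.* Let $S,S'$ satisfy (4) on $P$, and put $D=S-S'$. Let $Q$ be a connected component of $\{i\in P:D_i>0\}$. On $Q$ we have $S_i>0$, so $M_i=0\le M_i'$ and $(LD)_i\le0$. Summing over $Q$ gives
$$\sum_{i\in Q,\ j\notin Q,\ j\sim i}(D_i-D_j)\le0.$$
The sum is nonempty, so some neighbor $j$ of $Q$ has $D_j>0$. It must be a boundary node. By symmetry, every node of $P$ with $D\ne0$ is joined to the boundary by a path on which $D$ has constant sign.

Suppose the patterns induce all eight subsets of some three nodes. Then $D$ can take both signs, so there are two boundary nodes $a,b$. Let $\pi(i)$ be the node of the $a$–$b$ path nearest to $i$. Name the three nodes $i,j,k$ so that $\pi(j)$ lies weakly between $\pi(i)$ and $\pi(k)$.

Choose $S$ inducing $\{i,k\}$ and $S'$ inducing $\{j\}$. Then $i$ and $k$ have positive paths to one boundary node, and $j$ has a negative path to the other. The negative path contains $\pi(j)$, and so does one of the positive paths. This is a contradiction.

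By the Sauer–Shelah lemma, a family that shatters no three points of $P$ has at most $1+|P|+\binom{|P|}2\le q^2$ members. ∎

*Proof of Lemma 3.7.* The set $A=\mathcal V$ is never a pattern, because $\sum_i M_i=1$. Otherwise $L_{AA}$ is invertible. The equations $M=0$ on $A$ and $S=0$ on $P\setminus A$ then make $S$ and $M$ affine in $\hat F$ and the boundary values.

We must decide whether some boundary values give $S>0$ on $A$ and $M\ge0$ on $P\setminus A$. These are at most $q$ inequalities in at most two unknowns, and the coefficients of the unknowns do not depend on $\hat F$. Two steps of Fourier–Motzkin elimination leave at most $q^4$ strict or weak affine inequalities in $\hat F$. ∎

*Proof of Lemma 3.8.* We may assume $|P|>x$. In the forest induced by $P$, repeatedly select a deepest node whose remaining subtree has more than $x$ nodes, and delete that subtree. At most $\beta$ nodes are selected. Removing just these nodes from $P$ leaves components of size at most $x$.

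Let $X'$ be the closure, under lowest common ancestors in $T$, of the selected nodes and the boundary of $P$. Then $|X'|\le2\beta+4$. Put $X=X'\cap P$.

Each component of $P\setminus X$ is a component of $T-X'$. It has at most one neighbor above it. It also has at most one below it, since two would have their lowest common ancestor inside it. Hence at most $|X'|$ components have two neighbors.

Group the other components by their single neighbor. Within each group, merge two sets whenever their total size is at most $x$. At the end, each group has at most one set of size at most $x/2$. In total there are at most $2|X'|+2\beta\le6\beta+8$ clusters. ∎

*Proof of Theorem 3.2(a).* A solution on a cluster restricts to a solution on each of its subclusters. By induction, round $l$ therefore finds $\Lambda(P)$ for every cluster of stage $l$. Step 4 is correct by Lemma 3.5.

A cluster of stage 1 has at most $q^\beta$ subsets. A later cluster has at most $2^{2\beta+4}q^{2(6\beta+8)}$ candidates. Each stage has at most $q$ clusters, and each candidate costs at most $q^4$ tests. The width is at most $q^{14\beta+25}\le q^{39\beta}$. ∎

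## C Proofs of the lower bounds in Section 3.3

*Proof of Lemma 3.9.* Consider a forest with $m$ nodes that hangs from a node where $S=z$. Its *response* is the sum of $F$ over its top nodes, as a function of $z$. We claim that some nonnegative data give a continuous, convex, piecewise linear response with exactly $m$ breakpoints, all positive. Its slopes lie in $[-m,0]$, and it vanishes for large $z$.

Adding a constant to the datum of a top node translates the response of its tree to the right. We can thus make the breakpoints of all the trees positive and distinct, and then add their responses. So it suffices to treat one tree, without requiring positive breakpoints.

Let $o$ be its top node, and put $\hat F_o=0$. By induction, the forest below $o$ has a response $\Psi$ with $m-1$ positive breakpoints. There are two kinds of solutions.

- If $S_o=x>0$, then $M_o=0$, $F_o=\Psi(x)$ and $z=x-\Psi(x)$.
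- If $S_o=0$, then $F_o=-z$, and $M_o\ge0$ exactly when $z\le-\Psi(0)$.

These cover all $z$. The slopes of the response are $-1$ and $\kappa/(1-\kappa)$, for the $m$ slopes $\kappa\le0$ of $\Psi$. They increase strictly, which proves the claim.

Now multiply the data by a small positive factor. This scales the breakpoints and preserves the slopes. Add a common constant to the data of the top nodes to move the last breakpoint to $\frac14$, and substitute $z=\frac14-u$. ∎

*Proof of Proposition 3.10.* Fix a width $w$.

**Step 1: a family of inputs.** Give the tooth at $i$ data and a function $\varphi_i$ from Lemma 3.9, with $\eta$ chosen in Step 3. Put $\varphi_i=0$ at level 0, and ignore all nodes outside the spine and teeth. For $u\in\mathbb R^n$, with $u_0=u_{n+1}=0$, define
$$Y_i(u)=2u_i-u_{i-1}-u_{i+1}+\varphi_i(u_i).$$
The map $Y$ is $2q$-Lipschitz in the sup norm, whatever the values of $\eta$.

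To $y\in\mathbb R^n$ we associate the spine data
$$\hat F_0=1,\qquad \hat F_{n+1}=\tfrac34,\qquad \hat F_i=\tfrac12-\tfrac14\mathbf 1_{i=1}+\sum_{j\ge i}y_j\quad(1\le i\le n).$$
Suppose $y=Y(u)$ with $\|u\|_\infty\le\rho_0:=1/(10q^2)$. Then the data lie in $[0,1]$. Set $t=S_0=S_{n+1}=0$ and $S_i=\frac14-u_i$. This gives $F_0=1$ and
$$F_i=\tfrac12+\sum_{j\ge i}y_j-u_i+u_{i-1}\qquad(1\le i\le n+1).$$
Thus $F_i-F_{i+1}=\varphi_i(u_i)$, which means $M_i=0$, for $1\le i\le n$. Also $M_0,M_{n+1}>0$. By Lemma 3.5 this is the projection.

The gradient of half the squared distance to a closed convex set is the residual, here $\hat F-F^*$. Hence
$$\frac{\partial}{\partial y_j}\,\tfrac12\mathcal C^2=\sum_{i=1}^j(S_{i-1}-S_i)=u_j-\tfrac14.\tag{6}$$

**Step 2: avoiding one polynomial.** Fix $1\le l\le R$, a nonzero polynomial $f(y)$ of degree at most $w$, and a linear segment of $\varphi_i$ for each node of level below $l$. Choose segments at level $l$ independently and uniformly. Set $u_i=0$ at levels above $l$, and replace every other $\varphi_i$ by the affine extension of its segment. Then $Y$ becomes an affine map $\tilde Y$ of the remaining coordinates. We claim that
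$$\Pr[f\circ\tilde Y\equiv0]\le nw/K.\tag{7}$$

Let $a_1<\dots<a_k$ be the nodes of level above $l$. They cut $\{1,\dots,n\}$ into blocks $I_0,\dots,I_k$, where $I_j$ follows $a_j$. On a block $I$ we have $y_I=G_Iu_I+\text{const}$. Here $G_I$ is tridiagonal, with off-diagonal entries $-1$ and diagonal entries $2+\kappa_i$, where $\kappa_i$ is the chosen slope. Its inverse has positive entries.

The image of $\tilde Y$ is therefore cut out by the equations
$$y_{a_j}=-u_{a_j-1}-u_{a_j+1}=:h_j(y_{I_{j-1}},y_{I_j}),\qquad j=1,\dots,k.$$
The affine function $h_j$ depends only on the segments in $I_{j-1}$ and $I_j$. Its coefficient vector on $I_j$ is $-x$, where $G_{I_j}x=(1,0,\dots,0)^\top$. Since $x>0$, this equation recovers every $\kappa_i$ on $I_j$ from $x$. So, given the earlier blocks, the at least $K$ equally likely choices on $I_j$ give distinct functions $h_j$.

Substitute $y_{a_j}=h_j$ into $f$ for $j=1,\dots,k$ in turn. Before substitution $j$, the current polynomial does not depend on the choices in $I_j$. If it is nonzero, it becomes zero only if $y_{a_j}-h_j$ divides it, and at most $w$ distinct $h_j$ do so. A union bound proves (7).

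**Step 3: nested boxes.** We build random points $u^{(0)}=0,u^{(1)},\dots,u^{(R)}$, each with finitely many possible values, and nonrandom radii $\rho_l$. Given $\rho_{l-1}$, fix the teeth of level $l$ using $\eta=\rho_{l-1}/4$. Then draw $u^{(l)}$ as follows.

- Coordinates of level above $l$ remain zero.
- Nodes of level below $l$ keep their segments. Nodes of level $l$ choose theirs as in Step 2.
- Each coordinate $i$ of level at most $l$ is drawn independently and uniformly from $K$ fixed points. These lie in the interior of its segment, within $\rho_{l-1}/2$ of $u_i^{(l-1)}$.

The point $Y(u^{(l)})$ does not depend on the higher teeth, since $\varphi_i(0)=0$.

By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $w$ vanishes on at most a $w/K$ fraction of such a grid. Put $\varepsilon=(n+1)w/K$. With (7), we get $\Pr[f(Y(u^{(l)}))=0]\le\varepsilon$ for every history and every nonzero $f$ of degree at most $w$.

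We make this uniform in $f$. Fix a history. Let $O_\rho$ be the set of such $f$, normalized to unit coefficient norm, that with probability at least $1-\varepsilon$ have no zero in the closed cube of radius $2q\rho$ about $Y(u^{(l)})$. These sets are open, grow as $\rho$ decreases, and cover the compact unit sphere. So one of them is the whole sphere. There are finitely many histories, so one radius $\rho_l\le\rho_{l-1}/2$ works for all of them.

Let $D_l$ be the cube of radius $2q\rho_l$ about $Y(u^{(l)})$. Let $Q_l$ be the cube of radius $\rho_l$ about $u^{(l)}$. The $Q_l$ are nested, so $Y(Q_R)\subseteq D_l$ for every $l$.

Finally, fix the tooth of level $R+1$ using $\eta=\rho_R/4$. Choose two open boxes $Q^\pm\subseteq Q_R$ in which every node of level at most $R$ stays in its segment. The node of level $R+1$ lies in the segment just left of 0 in $Q^-$, and just right of 0 in $Q^+$. Pick one box by a fair coin, pick $u$ uniformly in it, and take the input $y=Y(u)$.

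**Step 4: the algorithm errs.** Consider a deterministic algorithm of width $w$. The tooth data are now fixed, so its tests are polynomials in $y$. Discard those that vanish identically.

Let $f_l$ be the product of the tests it makes in round $l$ if each earlier round $l'$ is answered with the signs at $Y(u^{(l')})$. If these answers are inconsistent, put $f_l=1$. The polynomial $f_l$ is determined before $u^{(l)}$ is drawn. So, with probability at least $1-R\varepsilon$, no $f_l$ has a zero in $D_l$. In that case every test of round $l$ has constant sign on $D_l$. By induction on $l$, the algorithm receives the same answers on all of $Y(Q_R)$, and outputs one rational function there.

On $Q^\pm$, the map $Y$ is affine with invertible matrices $G_+\ne G_-$. By (6), $\mathcal C^2$ agrees on the open sets $Y(Q^\pm)$ with quadratics whose Hessians $2G_\pm^{-1}$ differ. A rational function agrees with at most one of these quadratics on a set of positive measure. The success probability is therefore at most $\frac12+R\varepsilon$.

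By averaging, the same bound holds for randomized algorithms. Since $R(n+1)\le q^2$, success probability $2/3$ forces $w\ge K/(6q^2)$. ∎

*Proof of Theorem 3.2(b).* Let $a=\lfloor\beta/17\rfloor$, $\gamma=17a$ and $K=\gamma^{aR}$. Take $m_1=m_{R+1}=1$ and $b_1=\lceil aR\log\gamma\rceil$. For $2\le l\le R$, take
$$m_l=\gamma^{l-1}-1,\qquad b_l=\lceil aR/(l-1)\rceil.$$
Then $(m_l+1)^{b_l}\ge K$ for all $l\le R$. We build this comb with paths as teeth and count its nodes.

For $j\ge2$ we have $b_j+1\le3aR/(j-1)$. For $2\le l\le R$, the geometric mean of $l-1,\dots,R-1$ is at least $((R-1)!)^{1/(R-1)}\ge R/(2e)$. Hence
$$\prod_{j=l}^R(b_j+1)\le(6ea)^{R-l+1}\le\gamma^{R-l+1}.$$
So each level from 2 to $R$ uses at most $\gamma^R$ nodes, teeth included. Level 1 uses at most $2(b_1+1)\gamma^{R-1}\le\frac6{17}\gamma^RR\log\gamma$. Four more nodes are needed. Since $\log\gamma>4$ and $\gamma^R\le q/\log q$, the total is at most $\gamma^RR\log\gamma\le q$. Pad the tree with a path below the spine.

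Finally, $a\ge\beta/34$ and $\gamma^2\ge\beta$. Thus $R\log\gamma\ge\frac12\log(q/\log q)\ge\frac14\log q$, and $K\ge q^{\beta/136}$. Apply Proposition 3.10. ∎

*Proof of Theorem 3.3.* In a uniform labeled tree, take the path from 1 to 2 as the spine, and let $k$ be its number of nodes. There are $kq^{q-k-1}$ forests with $k$ specified roots, so each value of $k$ has probability at most $k/q$. Hence $k>q^{0.45}$ with probability $1-o(1)$.

Deleting the spine edges leaves trees of sizes $n_1,\dots,n_k$, which sum to $q$. By Cayley's formula, a given sequence of sizes has probability
$$\frac{(q-2)!}{q^{q-2}}\prod_i\frac{n_i^{n_i-1}}{n_i!}=O(\sqrt q)\prod_i\mu(n_i),\qquad \mu(x)=\frac{e^{-x}x^{x-1}}{x!}.$$
Here $\mu$ is the Borel probability distribution, and $\mu(x)=\Theta(x^{-3/2})$.

Let $m=\lceil q^{1/10}\rceil$. A draw from $\mu$ exceeds $m$ with probability $\Omega(q^{-0.05})$. For $k>q^{0.45}$, Chernoff's bound shows that fewer than $q^{1/3}$ of $k-2$ independent draws exceed $m$ with probability $e^{-\Omega(q^{0.4})}$. Multiply by $O(\sqrt q)$ and sum over $k$. With probability $1-o(1)$, at least $q^{1/3}$ interior spine nodes have teeth of size $m$.

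For every $R\le\frac13\log q$, such a tree has a comb with $m_l=m$ and $b_l=\lfloor q^{1/(3R)}\rfloor-1\ge1$. Apply Proposition 3.10 with $K=(m+1)^{b_1}\ge q^{b_1/10}$. ∎

## D Proofs for two parameters in Section 3.4

*Proof of Lemma 3.11.* Fix $\sigma$. Prescribe $(u,J)$ at the socket of $\Gamma_l^\pm$, in place of the second equation in (5) there. We show by induction that this determines a unique solution. Let $\Phi_l^\pm(u,J)$ be the resulting pair of values: $u$ at the virtual parent and $J$ at the top node.

The induction also shows that $\Phi_l^\pm$ is continuous, jointly with $\sigma$, and that
$$\Phi_l^\pm(p)-\Phi_l^\pm(p')=A(p-p').\tag{8}$$
Here $A$ depends on $p,p'$ and is a product of matrices $\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\ \kappa&1\end{pmatrix}$ with $\kappa\ge0$. In particular, $A\ge0$, $A_{11}\ge1$ and $\det A=1$.

For $l=0$, we have $\Phi_0^\pm(u,J)=(u+J\pm\sigma,J)$. For $l\ge1$, put $\varphi^\pm(x)=\sum_j(x-\theta_{l,j}^\pm)_+$. By (8), the first coordinate of $\Phi_{l-1}^-(x,\varphi^\pm(x))$ increases in $x$ at rate at least 1. So it takes each value $z$ exactly once. The second coordinate is then a function $\psi^\pm(z)$, which is nondecreasing in $z$ and continuous in $(z,\sigma)$. If $\Phi_{l-1}^+(p)=(z,J)$, then
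$$\Phi_l^\pm(p)=\big(z+J+\psi^\pm(z),\ J+\psi^\pm(z)\big).$$
This completes the induction.

Put $d_l=c_l^+-c_l^-$. Then $d_0=2\sigma$, and $d_l=\psi^+(z)-\psi^-(z)$ at $z=c_{l-1}^+$. Let $x^\pm(\sigma)$ be the values of $x$ corresponding to this $z$. Inverting the matrix in (8) gives
$$x^+-x^-=-A_{12}d_l,\qquad \varphi^+(x^+)-\varphi^-(x^-)=A_{11}d_l.$$
Since $\varphi^-$ is nondecreasing, there is a $\kappa\ge0$ with
$$\varphi^+(x^+)-\varphi^-(x^+)=(A_{11}+\kappa A_{12})\,d_l.\tag{9}$$

Let $m=2^l+1$. Choose $\theta_{l,j}^+=8j\eta$ and $\theta_{l,j}^-=(8j+\xi_j)\eta$, where $(\xi_j)=(1,-2,2,-2,\dots)$. At the $m$ points $x=(8j+4)\eta$, the difference $\varphi^+-\varphi^-$ alternates between $\eta$ and $-\eta$.

Suppose $d_{l-1}$ has strictly alternating signs at $\sigma_0<\dots<\sigma_\nu$. The value $x=0$ corresponds to $z=c_{l-1}^-$. So $x^+(\sigma_i)<0$ where $d_{l-1}(\sigma_i)<0$. For small enough $\eta$, continuity gives $x^+(\sigma_i)>(8m+4)\eta$ where $d_{l-1}(\sigma_i)>0$.

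Between consecutive $\sigma_i$, the continuous function $x^+$ therefore visits all $m$ points in increasing or decreasing order. By (9), $d_l$ changes sign at least $(m-1)\nu=2^l\nu$ times. Since $d_0$ changes sign once, the lemma follows. ∎

*Proof of Theorem 3.4(b).* The trees $\Gamma_k^\pm$ have $(k+3)2^k-2$ nodes. Take the largest $k$ for which this is at most $q-3$, so that $k=\log q-\log\log q-O(1)$. Put
$$\nu=2^{k(k+1)/2}=q^{\frac12\log q-O(\log\log q)}.$$

For either twin, consider the solution of (5) with $u=0$ at the socket. Call $\sigma,\sigma'$ *alike* if, at each threshold leaf, $u_{\bar j}-\theta_j$ is nonnegative at both or nonpositive at both. Convex combinations of the two solutions then solve (5). By uniqueness, $c_k^\pm$ is affine between $\sigma$ and $\sigma'$.

So if $[-1,1]$ is covered by $n^\pm$ sets of pairwise alike values, then $c_k^\pm$ has fewer than $n^\pm$ breakpoints. Lemma 3.11 gives $n^++n^-\ge\nu$. Fix a twin that needs at least $\nu/2$ such sets, and write $c$ for its function.

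Let $\delta=\frac18$ and $\sigma=2s-1$, and let $\lambda>0$ be small. Put $t=2\delta-\lambda c(\sigma)$ and $F=\lambda J$, and define:

| Node | $\hat F$ | $S$ |
|---|---|---|
| $v$ marked 0 | $0$ | $2\delta-\lambda u_v$ |
| $v$ marked $\pm1$ | $\delta-\lambda e_v\sigma$ | $\delta-\lambda u_v$ |
| threshold leaf $j$ | $\delta-\lambda\theta_j$ | $\lambda(\theta_j-u_{\bar j})_+$ |

For small $\lambda$, the data lie in $[0,1]$. Substitution shows that (3) holds, with $M=0$ at every marked node.

The map $Z^*$ is continuous and piecewise affine, so at every point of $\mathbb R\times[0,1]$ it agrees with some piece. For each piece and each node $j$, one of the affine functions $S_j,M_j$ vanishes identically. Values of $\sigma$ whose points $(t,s)$ share a piece are therefore alike. Hence there are at least $\nu/2$ pieces.

For the second statement, add a new root with datum 1, and put $S_r=t=2\delta-\lambda c(\sigma)$. Its children are the old top node $o$ and two new leaves. Each new leaf has $S=0$, $F=(1-F_o)/2$ and datum $F+S_r$. Then (3) holds with $F_r=1$, so $M=M^*$.

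As $\sigma$ varies, these data vectors lie in a plane. Their nonconstant coordinates stay within $O(\lambda)$ of $\frac18$ or $\frac34$. So they lie in a triangle inside the unit cube. Values of $\sigma$ that give the same support are alike, so there are at least $\nu/2$ supports. In both constructions, pad the tree to $q$ nodes. ∎

*Proof of Theorem 3.4(a).*

**Step 1: removing degeneracy.** Let $\tilde L$ be $L$ with 1 added to the diagonal entry of $r$. System (3) reads
$$M_i=g_i(s)+(\tilde LS)_i-t\mathbf 1_{i=r},$$
where $g$ is affine in $s$. For any set $B$, the equations $S=0$ on $B$ and $M=0$ off $B$ are nonsingular. So a piece is determined by the support $B$ of $M$ at a generic point of it. Pick one such point for each piece.

Replace $g$ by $g-\epsilon\mathbf 1$, keeping the equations for $B$. Then $S$ increases strictly off $B$, and for small $\epsilon>0$ we still have $M>0$ on $B$. Next replace $S_i=0$ on $B$ by $S_i=-M_i/\omega$. For large $\omega$, these strict inequalities persist at all the chosen points.

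Put $u=-S$. It now suffices to count the sets $\{i:u_i>0\}$ that arise from
$$\sum_{j\sim i}(u_i-u_j)+\omega(u_i)_+=g_i(s),\qquad i\in\mathcal V,\tag{10}$$
as $s$ and $u_{\bar r}$ range over $\mathbb R$. Here the virtual parent $\bar r$ counts as a neighbor of $r$.

**Step 2: monotonicity and concavity.** Prescribe $u_v=z$ at a node $v$, possibly $\bar r$, and impose (10) at its proper descendants. The solution minimizes a strongly convex piecewise quadratic function, so it is unique, continuous and piecewise affine. By positivity of the inverse matrices, each $u_i$ has positive slopes in $z$. Let $\tau_{v,i}(s)$ be the unique $z$ at which $u_i=0$, with $\tau_{v,v}=0$.

Each $u_i$ is also concave in $(z,s)$. Indeed, a convex combination $u'$ of two solutions satisfies (10) with $\le$. Let $u$ be the solution at the combined parameters. Subtract the two systems and sum over $\{i:u_i'>u_i\}$. If this set were nonempty, the left side would be positive, a contradiction. So $u'\le u$.

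For a common ancestor $v$ of $i$ and $j$, put
$$\chi_{ij}(s)=\operatorname{sign}\big(\tau_{v,i}(s)-\tau_{v,j}(s)\big).$$
This is the sign of $u_j$ when $u_i=0$, so it does not depend on $v$. Let $X_{ij}=X_{ji}$ be the number of points at which $\chi_{ij}$ is not locally constant. For a subtree $H$, consisting of a node and all its descendants, put
$$E(H)=|H|+\sum_{i,j\in H}X_{ij}.$$

**Step 3: a recursion.** Let $H$ have $n\ge2$ nodes. Starting at its top, repeatedly move to a child with the largest subtree. Every subtree $H'$ hanging off this heavy path has at most $n/2$ nodes.

Let $a(i)$ be the path node nearest to $i$. Put $p_i=1$ for $i$ on the path, and $p_i=1+\sum_{j\in H'}X_{ij}$ for $i\in H'$. Where all $\chi_{ij}$ with $j\in H'$ are constant, the solution on $H'$ with $u_i=0$ obeys one fixed linear system. So, after removing at most $p_i-1$ points from $\mathbb R$, the function $\tau_{a(i),i}$ is affine on each remaining interval.

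Let $j$ be $a(i)$ or a descendant of it. On each such interval, prescribing $u_{a(i)}=\tau_{a(i),i}(s)$ makes $u_j$ concave in $s$. The sign of a concave function fails to be locally constant at no more than two points. Hence $X_{ij}\le3p_i$.

Every pair in $H$ has this form in at least one of its two orders. Therefore
$$E(H)\le7n\sum_{i\in H}p_i,\qquad\text{where}\quad\sum_{i\in H'}p_i=E(H').$$
Let $e(x)$ be the largest value of $E(H)/|H|$ over subtrees with at most $x$ nodes. Then $e(x)=1$ for $1\le x<2$, and $e(x)\le7x\,e(x/2)$ for $x\ge2$. Iterating gives
$$E(T)\le q\prod_{j=0}^{\lfloor\log q\rfloor-1}\frac{7q}{2^j}\le q^{\frac12\log q+4.4}.$$

**Step 4: counting the sets.** A nonempty set $\{j:u_j>0\}$ equals $\{j:\chi_{ij}(s)\ge0\}$, where $i$ is a member with the largest $\tau_{\bar r,i}(s)$. For fixed $i$, the latter set takes at most $1+2\sum_jX_{ij}$ values. The number of sets, and hence of pieces, is at most $1+2E(T)\le q^{\frac12\log q+6}$. ∎
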